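# A Short Convergence Proof for Byzantine-Tolerant Methods for Variational Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tupitsa et al. (2023) showed that stochastic gradient descent-ascent and extragradient, combined with random checks of computations, solve distributed variational inequalities to any accuracy with batchsize one, despite Byzantine workers. We give a short, self-contained proof. It writes each step as a linear contraction along the actual trajectory, so that the error splits into a part driven by sampling noise and a part driven by attacks. This one splitting covers both methods, their restarted versions and their versions with robust aggregation, with bounds at least as strong as the original ones. We also state two conventions that the original analysis uses implicitly, and show by examples that they cannot be dropped.

## 1 Introduction

Large min-max problems and variational inequalities (VIs) are often solved by many machines. Some of these may be *Byzantine*, that is, free to send arbitrary messages. Tupitsa et al. (2023), cited below as [T], adapted Stochastic Gradient Descent-Ascent (SGDA) and Stochastic Extragradient (SEG) to this situation. Their main result [T, Theorems 4–7] is that, for homogeneous data, random checks of computations give convergence to any accuracy without large batches. With restarts, the leading term of the complexity also decreases with the number of workers.

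The original proofs expand the squared distance to the solution. This produces inner products between the iterate and the attack, which are correlated and are handled separately for each method. *Our proof never forms these inner products.*

### 1.1 Setting

A server communicates with $n$ workers. A set $\mathcal G$ of $G$ workers is regular, and the other $B\le\delta n$ are Byzantine, where $\delta<1/2$. The problem is to

$$\text{find } x^*\in\mathbb R^d \text{ with } F(x^*)=0,\qquad F=\frac1G\sum_{i\in\mathcal G}F_i .$$

We fix $R\ge\|x^0-x^*\|$. For a real random variable $X$ we write $\|X\|_{L^2}=(\mathbb EX^2)^{1/2}$.

**Assumptions.** The following are taken from [T] and are required for all $x,y$. Each theorem lists the ones it uses.

**Assumption 1.** The estimators satisfy $\mathbb E\,g_i(x,\xi_i)=F_i(x)$ and $\mathbb E\|g_i(x,\xi_i)-F_i(x)\|^2\le\sigma^2$.

**Assumption 2.** $\frac1G\sum_{i\in\mathcal G}\|F_i(x)-F(x)\|^2\le\zeta^2$.

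**Assumption 3 (Lip).** $\|F(x)-F(y)\|\le L\|x-y\|$.

**Assumption 4 (QSM).** $\langle F(x),x-x^*\rangle\ge\mu\|x-x^*\|^2$, where $\mu>0$.

**Assumption 5 (SC).** $\|F(x)\|^2\le\ell\langle F(x),x-x^*\rangle$.

By Cauchy–Schwarz, $\mu\le L$ and $\mu\le\ell$.

**Methods.** In a *round* at a point $x$, the workers draw fresh independent samples and the server forms an estimate $\widehat g(x)$ from their messages. Byzantine workers see everything generated so far, including the current samples, but not future randomness. The two methods are

$$
\begin{aligned}
\text{SGDA:}\quad& x^{t+1}=x^t-\gamma\,\widehat g(x^t),\\
\text{SEG:}\quad& \widetilde x^t=x^t-\gamma_1\widehat g(x^t),\qquad x^{t+1}=x^t-\gamma\,\widehat g(\widetilde x^t).
\end{aligned}
$$

For SEG, our $\gamma$ is the stepsize $\gamma_2=\beta\gamma_1$ of [T].

**Robust aggregation.** Following Karimireddy et al. (2021, 2022), a rule is *$(\delta,c)$-robust* if it has the following property. Whenever the regular inputs satisfy $\mathbb E\|g_i-g_{i'}\|^2\le\rho^2$ for all pairs, the output is within mean squared distance $c\delta\rho^2$ of their average. As with all the rules in [T], we take the distribution of the output to be independent of the order of the inputs. Shuffling the inputs ensures this.

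### 1.2 Our Contributions

| Method | Result in [T] | Argument in [T] | Here |
|---|---|---|---|
| SGDA-RA | Thm. 1 | recursion | Thm. 1(a) |
| SEG-RA | Thm. 2 | two extragradient lemmas, recursion | Thm. 1(b) |
| SGDA-CC | Thm. 4 | recursion | Thm. 2(a) |
| SEG-CC | Thm. 6 | two extragradient lemmas, recursion | Thm. 2(b) |
| R-SGDA-CC | Thm. 5 | induction bounding all iterates | Thm. 3(a) |
| R-SEG-CC | Thm. 7 | extragradient lemma, induction bounding all iterates | Thm. 3(b) |

*Table 1: The results reproved here. RA = robust aggregation, CC = checks of computations, R = restarts.*

• **One lemma for six methods.** A superposition lemma (Lemma A.1) replaces the four recursions and both inductions in Table 1. One deterministic computation (Lemma A.2) replaces the five extragradient lemmas. No result of [T] is used.

• **No loss of strength.** Our last-iterate bounds are termwise at most those derived in [T], and the restarts use the original parameters. Appendix D lists the misprints that we correct. The proof for checks in [T] uses $B\le n/4$, while ours covers the whole range in which the bound is meaningful.

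• **Explicit conventions.** The analysis in [T] treats accepted samples as unbiased, and treats the occurrence of an attack as known before the samples are drawn. We state both conventions in Section 2.2. The second is needed only for the faster rate of Theorem 3.

### 1.3 Related Work

**Byzantine-robust methods for minimization problems.** We owe to Gorbunov et al. (2022b) the analysis of checks through two facts: each attack is limited in size, and the expected number of attacks is finite. Lemma C.1 is a version of their argument. Gaucher et al. (2026) treat robust aggregation as an inexact gradient oracle, and we share this modular view. Jiang et al. (2026) analyze clipped SGD when the number of corrupted gradients is bounded almost surely. Bounds in which oracle errors add up in norm are familiar from Schmidt et al. (2011).

**Methods for VIs and stochastic approximation.** Lemma A.2 is the classical computation of Korpelevich (1976), with two stepsizes as in Hsieh et al. (2020) and Gorbunov et al. (2022a). Lemma A.1 combines two old ideas. One is to view a nonlinear system as a time-varying linear system of bounded norm (Boyd et al., 1994). The other is to split a linear stochastic recursion according to its inputs (Polyak and Juditsky, 1992). Chandak (2026) gives a different elementary treatment of contractive stochastic approximation, based on averaging the noise.

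**On the results from [T].** All methods and parameter choices below are due to [T], and we know of no other proof of their theorems. The inductions there use $\sum_j\sqrt{\mathbb E\mathbf 1_j}\le nB/m$, where $\mathbf 1_j$ indicates an attack in round $j$ and $m$ is the number of checkers. This does not follow from a bound on $\sum_j\mathbb E\mathbf 1_j$. Our proof has no such step.

## 2 Main Results

All proofs follow one plan. The error $z^t=x^t-x^*$ satisfies $z^{t+1}=p^t+u^t+e^t$, where $u^t$ is sampling noise and $e^t$ is the attack. For SGDA, $\|p^t\|\le\theta\|z^t\|$ with $\theta<1$. Hence $p^t$ is the image of $z^t$ under a matrix of norm at most $\theta$, and this matrix is determined before $u^t$ is drawn. The recursion is then linear, so the noise can be bounded in mean square and the attacks by the triangle inequality.

### 2.1 Methods with Robust Aggregation

In SGDA-RA and SEG-RA, $\widehat g$ is the output of a $(\delta,c)$-robust rule.

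**Theorem 1.** *Let Assumptions 1, 2 and (QSM) hold, and put $\rho^2=2\sigma^2+4\zeta^2$.*

*(a) Under (SC), SGDA-RA with $\gamma\le\frac1{2\ell}$ satisfies*

$$\mathbb E\|x^T-x^*\|^2\le\Big(1-\frac{\gamma\mu}2\Big)^TR^2+\frac{2\gamma\sigma^2}{\mu G}+\frac{3c\delta\rho^2}{\mu^2}.$$

*(b) Under (Lip), SEG-RA with $\gamma\le\gamma_1\le\frac1{2\mu+2L}$ satisfies*

$$\mathbb E\|x^T-x^*\|^2\le\Big(1-\frac{\gamma\mu}3\Big)^TR^2+\frac{9\gamma_1\sigma^2}{\mu G}+\frac{14c\delta\rho^2}{\mu^2}.$$

These bounds imply [T, Theorems 1 and 2]. Part (b) also removes the restriction $\beta\le1/4$ and the factors $1/\beta$. The proof is in Appendix B.

### 2.2 Random Checks of Computations

Here the data are homogeneous: every worker is assigned an estimator that satisfies Assumption 1 with $F_i=F$. The server knows the seeds. Fix $C>0$ and an integer $m\ge1$. Round $j$ proceeds as follows.

1. Each of the $n_j$ active workers is asked for its vector $g_i=g_i(x,\xi_i)$. A message different from $g_i$ is a *lie*.
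2. If at least half of the messages are within $C\sigma$ of the average message, that average is accepted as $\widehat g$. Otherwise the vectors $g_i$ are recomputed from the same seeds, and $\widehat g$ is their true average.
3. The server draws $m$ disjoint ordered pairs of active workers uniformly at random. In each pair, the first worker recomputes the vector of the second. If its report differs from the message, both are banned. The checkers sit out the next round, and all other surviving workers are active.

Put

$$h=n-2B-m,\qquad q=2C^2+12+\frac{12}{h}.$$

As the bounds and the protocol of [T] presuppose, $h\ge1$ and there are always $2m$ active workers to draw. Let $B_j$ be the number of Byzantine workers that survive to round $j$. Every banned pair contains a Byzantine worker, so

$$n_j\ge n-2(B-B_j)-m=h+2B_j.\tag{1}$$

**Rejected rounds.** On rejection, the pseudocode of [T] says "recompute". The text asks for new samples, and the analysis treats the accepted samples as independent and unbiased. Our proof applies unchanged under that idealization: a round is then the accepted attempt, and the second case of Step 2 never occurs. Literal resampling, however, creates a bias that makes the theorem false even for $B=0$ (Appendix D). Keeping the seeds, as in Step 2, needs no idealization.

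**Theorem 2.** *Let Assumption 1 and (QSM) hold.*

*(a) Under (SC), SGDA-CC with $\gamma\le\frac1{2\ell}$ satisfies*

$$\mathbb E\|x^T-x^*\|^2\le\Big(1-\frac{\gamma\mu}2\Big)^TR^2+\frac{2\gamma\sigma^2}{\mu h}+\frac{2q\sigma^2nB}{m}\cdot\frac\gamma\mu.$$

*(b) Under (Lip), SEG-CC with $\gamma\le\gamma_1\le\frac1{2\mu+2L}$ satisfies*

$$\mathbb E\|x^T-x^*\|^2\le\Big(1-\frac{\gamma\mu}3\Big)^TR^2+\frac{9\gamma_1\sigma^2}{\mu h}+\frac{4q\sigma^2nB}{m}\cdot\frac\gamma\mu.$$

The last two terms vanish with the stepsizes, so any accuracy is reached with batchsize one. Part (a) implies [T, Theorem 4], which has $4$ in place of $2$ in the second term and $\gamma/\mu+\gamma^2$ in the third. Part (b) implies the bound derived for [T, Theorem 6]. The proof is in Appendix C.2.

The restarted methods run in stages $s=1,\dots,r$, with $\widehat x^0=x^0$. Stage $s$ makes $K_s$ iterations from $\widehat x^{s-1}$. Its output $\widehat x^s$ is the average of the points $x^t$ (SGDA) or $\widetilde x^t$ (SEG) over $0\le t<K_s$. Here we need the second convention of [T], whose proofs take the attack indicator outside the expectation over the current samples.

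**Assumption 6.** Whether a round contains a lie is determined before its samples are drawn. Who lies, and what they send, may depend on the samples.

**Theorem 3.** *Let Assumptions 1, 6 and (QSM) hold. Put $\varepsilon_s=R^2/2^s$, and choose the parameters of stage $s$ as follows, omitting entries with zero denominator.*

*(a) For R-SGDA-CC, under (SC):*

$$\gamma=\min\Big\{\frac1{2\ell},\sqrt{\frac{h\varepsilon_s}{6\sigma^2K_s}},\frac m{nB}\sqrt{\frac{\varepsilon_s}{72q\sigma^2}}\Big\},\qquad K_s=\Big\lceil\max\Big\{\frac{8\ell}\mu,\frac{96\sigma^2}{h\mu^2\varepsilon_s},\frac{34nB\sigma\sqrt q}{m\mu\sqrt{\varepsilon_s}}\Big\}\Big\rceil.$$

*(b) For R-SEG-CC, under (Lip):*

$$\gamma_1=\min\Big\{\frac1{2L},\sqrt{\frac{h\varepsilon_s}{16\sigma^2K_s}},\sqrt{\frac{m\varepsilon_s}{8q\sigma^2nB}}\Big\},\qquad\gamma=\min\Big\{\frac1{4L},\sqrt{\frac{h\varepsilon_s}{64\sigma^2K_s}},\frac m{nB}\sqrt{\frac{\varepsilon_s}{64q\sigma^2}}\Big\},$$

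$$K_s=\Big\lceil\max\Big\{\frac{8L}\mu,\frac{256\sigma^2}{h\mu^2\varepsilon_s},\frac{16nB\sigma\sqrt q}{m\mu\sqrt{\varepsilon_s}}\Big\}\Big\rceil.$$

*Then $\mathbb E\|\widehat x^s-x^*\|^2\le\varepsilon_s$ for all $s$. In particular, accuracy $\varepsilon<R^2$ is reached after $r=\lceil\log_2(R^2/\varepsilon)\rceil$ stages, and*

$$\sum_{s=1}^rK_s=\mathcal O\Big(\frac\ell\mu\,r+\frac{\sigma^2}{h\mu^2\varepsilon}+\frac{nB\sigma\sqrt q}{m\mu\sqrt\varepsilon}\Big),\tag{2}$$

*with $L$ in place of $\ell$ in case (b).*

This is [T, Theorems 5 and 7]. For small $\varepsilon$ the middle term dominates, and it decreases with the number of workers. The proof is in Appendix C.3.

## 3 Conclusion

Linearizing along the trajectory separates noise from attacks. Each defense then only has to bound a weighted sum of its aggregation errors. We have not treated the momentum method of [T, Theorem 3] or the results for $\mu=0$ in the appendix of [T].

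## References

S. Boyd, L. El Ghaoui, E. Feron, and V. Balakrishnan. *Linear Matrix Inequalities in System and Control Theory*. SIAM, 1994.

S. Chandak. Concentration and mean-square bounds for contractive stochastic approximation: A unified elementary approach. arXiv:2607.17595, 2026.

A. M. Garsia. *Martingale Inequalities: Seminar Notes on Recent Progress*. Benjamin, 1973.

R. Gaucher, A. Dieuleveut, and H. Hendrikx. From inexact gradients to Byzantine robustness: Acceleration and optimization under similarity. arXiv:2602.03329, 2026.

E. Gorbunov, H. Berard, G. Gidel, and N. Loizou. Stochastic extragradient: General analysis and improved rates. *AISTATS*, 2022a.

E. Gorbunov, A. Borzunov, M. Diskin, and M. Ryabinin. Secure distributed training at scale. *ICML*, 2022b.

Y.-G. Hsieh, F. Iutzeler, J. Malick, and P. Mertikopoulos. Explore aggressively, update conservatively: Stochastic extragradient methods with variable stepsize scaling. *NeurIPS*, 2020.

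W. Jiang, H. Bai, and Z. Li. Last-iterate convergence of clipped SGD with linear decay. arXiv:2610.18555, 2026.

S. P. Karimireddy, L. He, and M. Jaggi. Learning from history for Byzantine robust optimization. *ICML*, 2021.

S. P. Karimireddy, L. He, and M. Jaggi. Byzantine-robust learning on heterogeneous datasets via bucketing. *ICLR*, 2022.

G. M. Korpelevich. The extragradient method for finding saddle points and other problems. *Matecon*, 12:747–756, 1976.

B. T. Polyak and A. B. Juditsky. Acceleration of stochastic approximation by averaging. *SIAM J. Control Optim.*, 30(4):838–855, 1992.

M. Schmidt, N. Le Roux, and F. Bach. Convergence rates of inexact proximal-gradient methods for convex optimization. *NeurIPS*, 2011.

[T] N. Tupitsa, A. J. Almansoori, Y. Wu, M. Takáč, K. Nandakumar, S. Horváth, and E. Gorbunov. Byzantine-tolerant methods for distributed variational inequalities. *NeurIPS*, 2023. arXiv:2311.04611.

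## A Auxiliary Results

### A.1 Superposition

**Lemma A.1.** *Let $(\mathcal F_t)$ be a filtration, let $\theta\in[0,1]$, and let $z^{t+1}=p^t+u^t+e^t$ in a Euclidean space. Suppose that $z^t$, $p^t$ and a scalar $w_t$ are $\mathcal F_t$-measurable, that $u^t$ is $\mathcal F_{t+1}$-measurable, and that*

$$\|p^t\|^2\le\theta^2\|z^t\|^2+w_t^2,\qquad\mathbb E[u^t\mid\mathcal F_t]=0,\qquad\mathbb E\big[w_t^2+\|u^t\|^2\big]\le V.$$

*Then for every $T$ there is a random variable $A\ge0$ with*

$$\|z^T\|\le A+\sum_{t<T}\theta^{T-1-t}\|e^t\|,\qquad\mathbb EA^2\le\theta^{2T}\mathbb E\|z^0\|^2+V\sum_{t<T}\theta^{2t}.$$

*Proof.* The vector $p^t$ is no longer than the vector $\phi=(\theta z^t,w_t)$, which has one more coordinate. So $Q_t=p^t\phi^\top/\|\phi\|^2$ (zero if $\phi=0$) is an $\mathcal F_t$-measurable matrix with $\|Q_t\|\le1$ and $Q_t\phi=p^t$. Set $a^0=z^0$, $b^0=0$, and

$$a^{t+1}=Q_t(\theta a^t,w_t)+u^t,\qquad b^{t+1}=Q_t(\theta b^t,0)+e^t.$$

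By linearity, $z^t=a^t+b^t$. Since $a^t$ is $\mathcal F_t$-measurable and $u^t$ is conditionally centered,

$$\mathbb E\|a^{t+1}\|^2\le\theta^2\mathbb E\|a^t\|^2+V.$$

Also $\|b^{t+1}\|\le\theta\|b^t\|+\|e^t\|$. Unroll both inequalities and take $A=\|a^T\|$. ∎

### A.2 One Step of SGDA and SEG

Let $\mathcal H_j$ be the history before the samples of round $j$ are drawn. Let $\overline g$ be the average of the true vectors $g_i$ over the regular workers (RA) or the active workers (CC). Write the output of round $j$ as

$$\widehat g=F(x)+\nu_j+\Delta_j,\qquad\nu_j=\overline g-F(x),\qquad\Delta_j=\widehat g-\overline g.$$

Then $\mathbb E[\nu_j\mid\mathcal H_j]=0$ and $\mathbb E\|\nu_j\|^2\le v^2$. Here $v^2=\sigma^2/G$ for RA, and $v^2=\sigma^2/h$ for CC by (1).

Fix iteration $t$. Let $\nu,\Delta$ belong to its last round, and let $\mathcal F_t$ be the history before that round. For SEG, let $\nu',\Delta'$ belong to its first round. Define $y^t$, $w_t$ and the constants $V,\eta,\kappa$ by

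| | $y^t$ | $w_t^2$ | $V$ | $\eta$ | $\kappa$ |
|---|---|---|---|---|---|
| SGDA | $x^t$ | $0$ | $\gamma^2v^2$ | $\frac32\gamma\mu$ | $\frac32\gamma\mu$ |
| SEG | $x^t-\gamma_1(F(x^t)+\nu')$ | $2\gamma\gamma_1\lVert\nu'\rVert^2$ | $3\gamma\gamma_1v^2$ | $2\gamma\mu$ | $\gamma\mu$ |

Put $z^t=x^t-x^*$, $p^t=z^t-\gamma F(y^t)$, $u^t=-\gamma\nu$ and $e^t=z^{t+1}-p^t-u^t$. These satisfy the measurability and moment conditions of Lemma A.1, provided $\gamma\le\gamma_1$ for SEG.

**Lemma A.2.** *Assume (QSM). For SGDA assume (SC) and $\gamma\le\frac1{2\ell}$, and set $\Delta'=0$. For SEG assume (Lip) and $\gamma\le\gamma_1\le\frac1{2L}$. Then*

$$\|e^t\|\le\gamma\|\Delta\|+\tfrac\gamma2\|\Delta'\|,\tag{3}$$

$$\|p^t\|^2\le\|z^t\|^2-\eta\|y^t-x^*\|^2+w_t^2.\tag{4}$$

*If also $\gamma_1\le\frac1{2\mu+2L}$ in the case of SEG, then*

$$\|p^t\|^2\le(1-\kappa)\|z^t\|^2+w_t^2.\tag{5}$$

*Proof.* Drop the index $t$. For SGDA, $e=-\gamma\Delta$, and (SC) and (QSM) give

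$$\|p\|^2\le\|z\|^2-\gamma(2-\gamma\ell)\langle F(x),z\rangle\le(1-\tfrac32\gamma\mu)\|z\|^2.$$

For SEG, $e=-\gamma(\Delta+F(\widetilde x)-F(y))$ and $\widetilde x-y=-\gamma_1\Delta'$, which gives (3). Put $g=F(x)+\nu'$, so that $z=(y-x^*)+\gamma_1g$. Then

$$
\begin{aligned}
\|p\|^2&=\|z\|^2-2\gamma\langle F(y),y-x^*\rangle-2\gamma\gamma_1\langle F(y),g\rangle+\gamma^2\|F(y)\|^2\\
&\le\|z\|^2-2\gamma\mu\|y-x^*\|^2+\gamma\gamma_1\big(\|F(y)-g\|^2-\|g\|^2\big)\\
&\le\|z\|^2-2\gamma\mu\|y-x^*\|^2-\frac\gamma{2\gamma_1}\|x-y\|^2+w^2.
\end{aligned}
$$

The last step uses $\|F(y)-g\|^2\le2L^2\gamma_1^2\|g\|^2+2\|\nu'\|^2\le\frac12\|g\|^2+2\|\nu'\|^2$. This proves (4). Under the extra condition, $\frac1{2\gamma_1}\ge\mu+L\ge2\mu$, and (5) follows from $\|z\|^2\le2\|y-x^*\|^2+2\|x-y\|^2$. ∎

### A.3 The Last Iterate

Let $T\ge1$, $\theta=\sqrt{1-\kappa}$ and $\tau=\theta^{2T}$. For $t<T$, give the last round of iteration $t$ the weight $\lambda_j=\gamma\theta^{T-1-t}$. For SEG, give its first round half of that weight. Put $S=\sum_j\lambda_j\|\Delta_j\|$.

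**Corollary A.3.** *Under the conditions for (5),*

$$\mathbb E\|x^T-x^*\|^2\le\Big(1-\frac\kappa3\Big)^TR^2+\frac{3V}\kappa+\frac{3\,\mathbb ES^2}{2(1-\tau)}.\tag{6}$$

*Proof.* By Lemma A.1, (3) and (5), we have $\|z^T\|\le A+S$ with $\mathbb EA^2\le\tau R^2+V/\kappa$. Use $(A+S)^2\le A^2/\alpha+S^2/(1-\alpha)$ with $\alpha=(1+2\tau)/3$. Here $\alpha\ge1/3$, and $\alpha\ge\tau^{2/3}$ by the AM–GM inequality. Hence $\tau/\alpha\le(1-\kappa)^{T/3}\le(1-\kappa/3)^T$. ∎

The first two terms of (6) are exactly the first two terms in Theorems 1 and 2. It remains to bound $\mathbb ES^2$.

## B Methods that Use Robust Aggregators

*Proof of Theorem 1.* Relabel the regular workers by an independent uniform permutation. This does not change the distribution of $\Delta_j$. After relabeling, two distinct regular inputs have mean squared distance at most $2\sigma^2+\frac{2G}{G-1}\zeta^2\le\rho^2$. Hence $\mathbb E\|\Delta_j\|^2\le c\delta\rho^2$, and Minkowski's inequality gives $\mathbb ES^2\le c\delta\rho^2(\sum_j\lambda_j)^2$.

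For SGDA,

$$\sum_j\lambda_j=\gamma\,\frac{1-\theta^T}{1-\theta}\le\frac{2\gamma}\kappa\sqrt{1-\tau},$$

and for SEG there is an extra factor $3/2$. So the last term of (6) is at most $\frac83c\delta\rho^2/\mu^2$ for SGDA and $\frac{27}2c\delta\rho^2/\mu^2$ for SEG. ∎

## C Methods with Random Checks of Computations

### C.1 The Total Effect of the Attacks

**Lemma C.1.** *Put $N=2nB/m$.*

*(a) For deterministic $\lambda_j\ge0$, $\ \mathbb E\big(\sum_j\lambda_j\|\Delta_j\|\big)^2\le q\sigma^2N\sum_j\lambda_j^2$.*

*(b) Under Assumption 6, $\ \mathbb E\big(\sum_j\|\Delta_j\|\big)^2\le2q\sigma^2N^2$.*

*Proof.* Let $k_j$ be the number of lies in round $j$, and let $k=\sum_jk_j$.

*Size of an attack.* Let $\Sigma_j=\frac1{n_j}\sum_i\|g_i-\overline g\|^2$ be the empirical variance of the true vectors, and put $X_j=2C^2\sigma^2+8\Sigma_j$. We claim that

$$\|\Delta_j\|^2\le k_jX_j,\qquad\mathbb E[X_j\mid\mathcal H_j]\le q\sigma^2.\tag{7}$$

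The second bound holds because $\mathbb E[\Sigma_j\mid\mathcal H_j]\le\sigma^2$. For the first, note that $\Delta_j=0$ unless $k_j\ge1$ and the average is accepted. In that case let $l$ be the number of truthful messages within $C\sigma$ of $\widehat g$. By (1), $l+k_j\ge n_j/2>k_j$. So $l\ge1$ and $n_j\le2(l+k_j)\le4lk_j$. One of these $l$ vectors satisfies $\|g_i-\overline g\|^2\le n_j\Sigma_j/l\le4k_j\Sigma_j$. Therefore $\|\Delta_j\|^2\le2C^2\sigma^2+8k_j\Sigma_j\le k_jX_j$.

*Number of lies.* Let $\mathcal H_j'$ consist of $\mathcal H_j$ and the samples and messages of round $j$. Given $\mathcal H'_j$, each liar is checked with probability $m/n_j$. By (1), its checker is then regular with probability at least $1/2$. Thus $k_j\le\frac{2n}m\mathbb E[B_j-B_{j+1}\mid\mathcal H_j']$. Summing over the rounds from $j$ on gives

$$\mathbb E\Big[\sum_{i\ge j}k_i\,\Big|\,\mathcal H'_j\Big]\le\frac{2n}mB_j\le N.\tag{8}$$

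So the $\mathcal H_j$-measurable variable $M_j=\sum_{i<j}k_i+\frac{2n}mB_j$ satisfies $\mathbb E[k\mid\mathcal H_j']\le M_j$. Summing instead over the rounds before $j$ gives $\mathbb EM_j\le N$.

*Combining the two.* Let $\lambda_j\ge0$ be $\mathcal H_j$-measurable. Apply (7) and Cauchy–Schwarz, then condition on $\mathcal H_j'$, and then on $\mathcal H_j$:

$$\mathbb E\Big(\sum_j\lambda_j\|\Delta_j\|\Big)^2\le\sum_j\mathbb E[\lambda_j^2X_jk]\le\sum_j\mathbb E[\lambda_j^2X_jM_j]\le q\sigma^2\sum_j\mathbb E[\lambda_j^2M_j].$$

This proves (a). For (b), Assumption 6 lets us take $\lambda_j=\mathbf 1\{k_j\ge1\}$. Then $\lambda_j\Delta_j=\Delta_j$ and $\lambda_j^2\le k_j$, so by (8),

$$\sum_j\mathbb E[\lambda_j^2M_j]\le\sum_i\mathbb E\Big[k_i\sum_{j>i}k_j\Big]+N\,\mathbb Ek\le2N\,\mathbb Ek\le2N^2.\qquad∎$$

The last display is the usual energy argument for increasing processes (see Garsia, 1973).

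### C.2 Proofs for SGDA-CC and SEG-CC

*Proof of Theorem 2.* The weights of Appendix A.3 satisfy $\sum_j\lambda_j^2=\gamma^2(1-\tau)/\kappa$ for SGDA, with an extra factor $5/4$ for SEG. By Lemma C.1(a), the last term of (6) is at most $q\sigma^2N\gamma/\mu$ for SGDA and $\frac{15}8q\sigma^2N\gamma/\mu$ for SEG. Substitute $N=2nB/m$. ∎

### C.3 Proofs for R-SGDA-CC and R-SEG-CC

*Proof of Theorem 3.* Consider stage $s$ and write $K=K_s$. By induction on $s$, its starting point satisfies $\mathbb E\|z^0\|^2\le2\varepsilon_s$. In both cases the parameters meet the conditions for (3) and (4), and direct substitution gives

$$\eta K\ge4,\qquad KV\le\frac{\varepsilon_s}6,\qquad\gamma\sigma\sqrt q\,N\le\frac{\sqrt{\varepsilon_s}}4.\tag{9}$$

We record the progress in one extra coordinate, $D_t=\big(\eta\sum_{i<t}\|y^i-x^*\|^2\big)^{1/2}$. Then $D_{t+1}$ is $\mathcal F_t$-measurable, and

$$(z^{t+1},D_{t+1})=(p^t,D_{t+1})+(u^t,0)+(e^t,0).$$

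Inequality (4) says that $\|(p^t,D_{t+1})\|^2\le\|(z^t,D_t)\|^2+w_t^2$. Let $\overline y=\frac1K\sum_{t<K}y^t$. Jensen's inequality, (9) and Lemma A.1 with $\theta=1$ give

$$2\|\overline y-x^*\|\le D_K\le A+\sum_{t<K}\|e^t\|,\qquad\mathbb EA^2\le2\varepsilon_s+KV\le\tfrac94\varepsilon_s.$$

For SGDA, $\widehat x^s=\overline y$. For SEG, $2/K\le\gamma\mu$ and $\gamma_1\mu\le1/2$, so

$$2\|\widehat x^s-\overline y\|\le\frac{2\gamma_1}K\sum\|\Delta'\|\le\frac\gamma2\sum\|\Delta'\|,$$

where the sums run over the iterations of the stage. Together with (3), this gives in both cases

$$2\|\widehat x^s-x^*\|\le A+\gamma\sum_j\|\Delta_j\|.$$

By Lemma C.1(b) and (9), the right side has $L^2$ norm at most $\big(\frac32+\frac{\sqrt2}4\big)\sqrt{\varepsilon_s}\le2\sqrt{\varepsilon_s}$. Hence $\mathbb E\|\widehat x^s-x^*\|^2\le\varepsilon_s$. Finally, (2) follows by summing geometric series, since $\varepsilon_r>\varepsilon/2$. ∎

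## D Further Details on the Statements in [T]

Nothing in this section is used in the proofs above.

**Misprints.** Theorem 6 of [T] is printed with inconsistent powers of $\mu$. For $B=0$, multiplying the estimators by a large constant and dividing the stepsizes by it leaves the iterates unchanged, but sends the printed noise term to zero. The bound derived in [T, Appendix E.3], for $\beta\le1/4$, is

$$\Big(1-\frac{\gamma\mu}4\Big)^TR^2+\frac{8\gamma_1\sigma^2}{\beta\mu h}+\frac{q\sigma^2nB}m\Big(2\gamma_1^2+\frac{4\gamma}\mu\Big),$$

and Theorem 2(b) implies it. In [T, Theorems 5 and 7] we make the following corrections.

- The printed $r$ is smaller by one, which would allow $r=0$ for $\varepsilon=R^2/2$.
- The printed total has $\mu\varepsilon$ where the sum of the printed $K_s$ gives $\mu^2\varepsilon$, as in (2).
- In Theorem 7, one entry of $\gamma_2$ lacks its factor $2^s$, and $\ell$ stands for $L$.
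- We define the stage outputs as the proofs in [T] do. The pseudocode there differs.

**Two examples.** Let $d=1$, $F(x)=x$ and $g_i(x,\xi)=x+\xi$. For $b\in(0,1)$, let $\xi=1/b$ (an *outlier*) with probability $b^2/(1+b^2)$, and $\xi=-b$ otherwise. Then $\mathbb E\xi=0$ and $\sigma=\mu=\ell=1$.

*Literal resampling is biased.* Take $B=0$, $m=1$, $n\ge3$ and $b<1/(nC)$. If the samples are not all equal, their average is farther than $C$ from each of them. So an attempt is accepted exactly when all samples agree. With $n-1$ active workers, the accepted noise has mean $-b'$, where

$$b'=\frac{b-b^{2n-3}}{1+b^{2n-2}}>0.$$

Thus $\mathbb Ex^t\to b'$ for every $\gamma\in(0,1/2]$. For small $\gamma$, this contradicts the bound $\limsup_t\mathbb E|x^t|^2\le4\gamma/(n-1)$ of [T, Theorem 4].

*Theorem 3 needs Assumption 6.* Take $B=m=R=1$ and $x^0=b=2\sqrt\varepsilon$. Fix a large $n$, and then a small $\varepsilon$. By (2), R-SGDA-CC makes $\mathcal O(1/(n\varepsilon))$ rounds, so the expected total number of outliers is bounded by an absolute constant.

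Let the Byzantine worker lie only in rounds with an outlier, sending the message that makes the average zero. The iterates then stay at $b$ unless, in such a round, the worker is inactive, the worker is checked, or the test fails. Each of the first two events has probability at most $1/(n-1)$ per such round. The third needs at least $(n-3)/2$ outliers. By the union bound and Markov's inequality, the output equals $b$ with probability $1-\mathcal O(1/n)$. Its mean squared error therefore exceeds $2\varepsilon$.

**Cost of recomputation.** Let $C\ge3$. The true vectors fail the test only if $\|\overline g-F(x)\|>\sigma$, or if more than half of them are farther than $2\sigma$ from $F(x)$. Each vector is that far with probability at most $1/4$, independently of the others. By Chebyshev's inequality, the two events have probabilities at most $1/n_j$ and $3/n_j$. So if the server performs the recomputation in Step 2, its expected cost is at most four oracle calls per round, plus at most $nN$ calls in total for the rounds with lies.
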